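# Liveness from instability by design: CBF-based control of any number of non-communicating agents on fixed paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jankovic, Santillo, and Wang found that two agents negotiating an intersection with Control Barrier Functions (CBF) avoid gridlock when the closed-loop equilibria are unstable. They left open how to design a policy with this property. We solve that problem for any number of agents in the model of their analysis: fixed paths, unconstrained velocity inputs, and constant desired speeds. With the usual pairwise barriers, we show that three agents can already have a stable gridlock, under both the Centralized policy and the communication-free predictor-corrector (PCCA) policy. We then give a global analysis of PCCA with a single barrier and use it for design. For any collision geometry that ends at a finite distance along the paths, and any compact set of positions that can be cleared by forward motion, we construct one barrier that does not depend on the desired speeds. With it, both policies avoid collisions and clear every agent from almost every initial state with positions in that set. PCCA needs bounded initial estimates and a sufficiently fast filter. For an intersection with queues we give an explicit barrier with $O(N^2)$ terms.

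## I. Introduction

Vehicles at an intersection and robots in warehouse aisles follow known paths, and mainly have to settle who goes first. Control Barrier Functions turn collision avoidance into constraints of a quadratic program (QP) that can be solved online [3], [4]. The constraints do not ensure liveness: the agents may all stop and wait for one another.

Jankovic, Santillo, and Wang [1] traced the difference between live and gridlocking policies to the stability of equilibria. For two agents in crossing corridors, policies in which each agent optimizes only its own input have a stable arc of gridlocks. The Centralized policy has one unstable gridlock. The equilibria of the Predictor-Corrector for Collision Avoidance (PCCA) policy [2] are also unstable, although its agents do not know each other's intentions. The analysis of PCCA in [1] is a linearization for two agents. That paper ends with the question of how to create unstable equilibria, or how to modify a policy so that it has them.

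Later work applies PCCA to highway merging, with a stability calculation for two centrally controlled vehicles [5]. Deadlocks of decentralized CBF controllers are characterized in [6]. Rostomyan, Savla, and Ioannou [7] use one aggregated barrier for a single conflict zone, and exclude standstill with a centralized controller that has asymmetric yielding preferences. Closest in aim, Sinhmar, Srivastava, and Leonard [8] destabilize ties with a different, decentralized controller based on opinion dynamics. Their guarantee concerns generic conflict episodes with crossing angles bounded away from zero and finitely many conflict events. Both [7] and [8] handle input limits, and [8] needs only local sensing. We do neither. We keep the policies of [1], allow general collision geometry, and describe every trajectory.

The contributions are as follows.

1. The two-agent conclusion of [1] fails for three agents (Proposition 1). At a fully symmetric intersection, no regular symmetric design repairs this unless some barrier involves all the agents (Corollary 1).
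2. With one regular semialgebraic barrier and a fast filter, PCCA agents that remain in a bounded region converge to an equilibrium. Under a curvature condition on the barrier, this happens only from a set of measure zero (Theorem 1).
3. The curvature condition can be met while keeping any compact set of positions that a fully informed, forward-only scheduler could clear (Theorem 2). For an intersection with queues the barrier is explicit (Theorem 3).

Several ingredients have earlier sources. Joint path coordinates go back to [9], and almost-global navigation with only saddles as spurious equilibria to [10]. Undesired equilibria of CBF controllers and their relation to the shape of the safe set are studied in [11], [12]. Smooth unions of safe sets appear in [13]. The step from instability to measure zero follows an argument used for gradient descent [14].

Section II describes the model and the policies. Section III treats pairwise barriers. Section IV contains the equilibrium analysis, and Section V the designs.

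**Notation:** $|\cdot|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)$, and $t_+=\max\{t,0\}$. Vector inequalities are componentwise, and $x\wedge b$ has entries $\min\{x_i,b\}$. A function is semialgebraic if its graph is a finite Boolean combination of sets defined by polynomial inequalities.

## II. Agent model and CBF-based policies

Agent $i\in\{1,\dots,N\}$ has position $x_i\in\mathbb R$ along its path and obeys $\dot x_i=u_i$. As in [1, Sec. VI], the input is unconstrained, so an agent may back up. Its desired speed $v_i\in[\underline v,\bar v]$, where $\underline v>0$, is constant and private. Every agent observes all positions and velocities. A solution is *live* if $x_i(t)\to\infty$ for every $i$.

Given barriers $h_1,\dots,h_m$ and a gain $\lambda>0$, let $P_x$ be the Euclidean projection onto
$$\{u:\ \nabla h_\alpha(x)\cdot u+\lambda h_\alpha(x)\ge0,\ \ \alpha=1,\dots,m\}. \tag{1}$$

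**Centralized QP:** Minimize $|u-v|^2$ over (1). The closed loop is $\dot x=P_xv$.

**PCCA QP** (for agent $i$): With $w_{ii}=0$, solve
$$\min_{u_{i1},\dots,u_{iN}}\ (u_{ii}-v_i)^2+\sum_{j\ne i}u_{ij}^2\quad\text{subject to}\quad \sum_j\partial_jh_\alpha\,(u_{ij}+w_{ij})+\lambda h_\alpha\ge0\quad\forall\alpha .$$
Apply $u_i=u_{ii}^*$, and for $j\ne i$ update the estimates by $\tau\dot w_{ij}=-w_{ij}+u_j-u_{ij}^*$.

Let $z^i\in\mathbb R^N$ have entries $z^i_i=v_i$ and $z^i_j=w_{ij}$ for $j\neq i$, and let $y^i_j=u^*_{ij}+w_{ij}$. The PCCA closed loop becomes
$$y^i=P_xz^i,\qquad \dot x_i=u_i=y^i_i,\qquad \tau\dot z^i=u-y^i. \tag{2}$$
Thus each agent runs the Centralized policy on its own guess $z^i$ of $v$. The state is $(x,w)\in\mathbb R^{N^2}$. For any $\tau$, Centralized solutions are solutions of (2) with $z^i\equiv v$.

## III. Stable gridlocks with pairwise barriers

Two agents in contact can still slide along their one constraint. With more agents, the active constraints can remove every such direction.

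**Proposition 1.** Let the $h_\alpha$ be $C^2$ and nonnegative at $x^*$, and let $\mathcal A=\{\alpha:h_\alpha(x^*)=0\}$. Suppose that

(a) some vector $d$ satisfies $\nabla h_\alpha(x^*)\cdot d>0$ for all $\alpha\in\mathcal A$;

(b) these gradients span $\mathbb R^N$, and $-v$ is a combination of them with strictly positive coefficients.

Then $x^*$ is exponentially stable for the Centralized policy. For every $\tau>0$, all PCCA solutions that start sufficiently near $x=x^*$, $z^1=\dots=z^N=v$ satisfy $x(t)\to x^*$.

**Proof:** Let $\xi=x-x^*$ be small and $z$ be near $v$. Put $q=P_xz+\lambda\xi$ and $z'=z+\lambda\xi$. We claim that $|q|\le C|\xi|^2$.

For $\alpha\in\mathcal A$ we have $h_\alpha(x)=\nabla h_\alpha(x)\cdot\xi+O(|\xi|^2)$. In the variable $q$, the constraint therefore reads $\nabla h_\alpha(x)\cdot q+O(|\xi|^2)\ge0$. By (a), $q_0=C_0|\xi|^2d$ satisfies these constraints for a large fixed $C_0$. It also satisfies the others, which have slack. Hence $|q-z'|\le|q_0-z'|$, which gives $-z'\cdot q\le C|\xi|^2$.

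Suppose $q\ne0$. By (b), for a small fixed $\epsilon>0$, the vector $-z'-\epsilon q/|q|$ is a combination of the $\nabla h_\alpha(x)$, $\alpha\in\mathcal A$, with bounded nonnegative coefficients. Its inner product with $q$ gives $-z'\cdot q-\epsilon|q|\ge-C|\xi|^2$. The claim follows.

While all $z^i$ stay near $v$, the claim yields $\dot\xi=-\lambda\xi+O(|\xi|^2)$ and $\tau\dot z^i=O(|\xi|^2)$. So $\xi$ decays exponentially and $z^i$ moves by at most $C|\xi(0)|^2/\tau$. For small $\xi(0)$, the $z^i$ never leave the neighborhood. ▽

**Example.** Take three straight corridors through one point, with headings $120^\circ$ apart. The distance barriers of [1] are
$$h_{ij}=x_i^2+x_ix_j+x_j^2-r^2 .$$
All three vanish at $x^*=-(r/\sqrt3)\mathbf 1$, where $\nabla h_{ij}=-\sqrt3\,r(e_i+e_j)$. Condition (a) holds with $d=-\mathbf 1$. The coefficient of $\nabla h_{12}$ in (b) is proportional to $v_1+v_2-v_3$, and similarly for the others. So both policies gridlock from an open set of states whenever the desired speeds satisfy the strict triangle inequalities.

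Reshaping the pairwise barriers does not help if the agents are to be treated equally.

**Corollary 1.** Let a family of $C^2$ barriers be closed under permutations of the agents, with each barrier depending on at most $N-1$ positions. Suppose that all barriers are nonnegative at $s\mathbf 1$ for $s\le s^*$, that one vanishes at $x^*=s^*\mathbf 1$, and that (a) holds there. Then the conclusions of Proposition 1 hold for all $v$ near any positive multiple of $\mathbf 1$.

**Proof:** Averaging $d$ over permutations shows that an active gradient $g$ has $g\cdot\mathbf 1\ne0$. Nonnegativity for $s\le s^*$ gives $g\cdot\mathbf 1<0$. Since $g$ has a zero entry, it is not a multiple of $\mathbf 1$. Differences of its permutations therefore span $\mathbf 1^\perp$, and the active gradients span $\mathbb R^N$. Their sum is a negative multiple of $\mathbf 1$. This gives (b), which is an open condition on $v$. ▽

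## IV. Equilibrium instability and liveness for $N$ agents

From now on there is a single barrier $h$, which may involve all the agents. Then
$$P_xz=z+\frac{(-\nabla h\cdot z-\lambda h)_+}{|\nabla h|^2}\,\nabla h, \tag{3}$$
with zero correction where $h>0$ and $\nabla h=0$. The closed loop is locally Lipschitz on the open set where $h>0$ or $\nabla h\ne0$.

**Definition 1.** A $C^3$ semialgebraic function $h:\mathbb R^N\to\mathbb R$ is a *saddle barrier* with exit $L$ if:

- **(B1)** $\partial_ih(x)=0$ whenever $x_i\ge L$;
- **(B2)** $\nabla h(x)\ne0$ whenever $h(x)=0$;
- **(B3)** at every blocking point, some $\xi$ satisfies $\nabla h\cdot\xi=0$ and $\xi^T\nabla^2h\,\xi>0$.

Here a *blocking point* is a zero of $h$ at which every agent has either $x_i\ge L$ or $\partial_ih<0$.

The definition does not involve the desired speeds.

**Theorem 1.** Let $h$ be a saddle barrier. Fix $\lambda,\underline v,\bar v$, a margin $\eta>0$, and $X=[a,\infty)^N$ with $a<L$. There is $\tau^*>0$ such that the following hold for all $\tau\in(0,\tau^*)$, all $v\in[\underline v,\bar v]^N$, and all PCCA solutions with $x(0)\in X$, $h(x(0))\ge0$, and $|w_{ij}(0)|\le\bar v$.

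1. The solution exists and satisfies $h\ge-\eta$ for as long as $x$ stays in $X$.
2. If $x$ stays in $X$, then either the solution is live or $x(t)\wedge L$ converges to a blocking point.
3. The initial states $(x(0),w(0))$ that lead to the second alternative have Lebesgue measure zero in $\mathbb R^{N^2}$.

The same holds for the Centralized policy, with $h\ge0$ in item 1 and measure zero in $\mathbb R^N$ in item 3. Items 1 and 2 do not need (B3).

We use three standard facts.

- **(F1)** A $C^1$ semialgebraic function on a $C^1$ semialgebraic manifold has finitely many critical values [15].
- **(F2)** If $F$ is $C^1$ and semialgebraic near a critical point $x^*$, then $|F-F(x^*)|\le C|\nabla F|^p$ near $x^*$, for some $C$ and some $p\in(1,2]$ (Łojasiewicz inequality [16]).
- **(F3)** Let a vector field be $C^1$ near an equilibrium whose linearization has an eigenvalue with positive real part. Then the equilibrium has an open neighborhood $O$ such that the points whose forward orbits stay in $O$ lie in a submanifold of positive codimension [17, Thm. III.7].

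In this section, $C$ and the constants in $O(\cdot)$ depend only on $h,a,\lambda,\underline v,\bar v$. They do not depend on $\tau$ or on the solution.

### A. Agreement and constraint adherence

By (B1), $h$ and its derivatives take the same values at $x$ and at $x\wedge L$, so they are bounded on $X$. By (B2) and compactness, there is $\eta_0>0$ with $|\nabla h|\ge\eta_0$ on $X\cap\{|h|\le\eta_0\}$.

**Lemma 1.** Along (2),
$$\tau\frac{d}{dt}|z^i-z^k|^2\le-2|y^i-y^k|^2 . \tag{4}$$
The solutions in Theorem 1 satisfy $|z^i|\le Z:=3N\bar v$. For small $\tau$, they satisfy $h\ge-C\tau$ while $x\in X$.

**Proof:** We have $\tau(\dot z^i-\dot z^k)=-(y^i-y^k)$. A projection onto a convex set satisfies $(z^i-z^k)\cdot(y^i-y^k)\ge|y^i-y^k|^2$, which gives (4). Since $z^k_k=v_k$,
$$|z^i_k-v_k|\le|z^i(0)-z^k(0)|\le2\sqrt N\,\bar v ,$$
and so $|z^i|\le Z$.

While $x\in X$ and $h\ge-\eta_0$, we have $|P_x0|\le\lambda$. Hence $|y^i|\le Z+\lambda$ and $|u|\le C$. The function $\tilde h=h-\tau\nabla h\cdot z^1$ then satisfies
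$$\dot{\tilde h}=\nabla h\cdot y^1-\tau (z^1)^T\nabla^2h\,u\ \ge\ -\lambda\tilde h-C\tau .$$
Since $\tilde h(0)\ge-C\tau$, we obtain $h\ge-C\tau$. For small $\tau$, the level $-\eta_0$ is never reached. ▽

These bounds prove item 1.

By (B1) and (3), an agent that reaches $L$ moves at speed $v_i$ from then on. Consider a solution that stays in $X$ and is not live, and let $J\ne\emptyset$ be the set of agents that never reach $L$. After the others have left, (3) shows that the variables $x_i,w_{ij}$ with $i,j\in J$ obey (2) for the team $J$. The barrier of this team is $h$ with the other positions set to $L$. It inherits (B1)–(B3), because the gradient entries and Hessian rows of departed agents vanish.

There are finitely many teams, so we may treat each separately and again call its size $N$. It remains to study *trapped* solutions: those with $x\in[a,L]^N$, $h\ge-\eta_0$, and $|z^i|\le Z$ for all $t\ge0$.

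### B. Convergence to an equilibrium

Where $\nabla h\ne0$, define
$$n=-\frac{\nabla h}{|\nabla h|},\qquad \Pi=I-nn^T,\qquad s=\frac{h}{|\nabla h|},\qquad \mu_i=n\cdot z^i-\lambda s .$$
If $\mu_i>0$, then
$$y^i=z^i-\mu_in=\Pi z^i+\lambda sn,\qquad u_i=v_i-\mu_in_i. \tag{5}$$
At an equilibrium, $y^i=0\neq z^i$. Hence an equilibrium with $|z^i|\le Z$ satisfies
$$h=0,\qquad z^i=\mu_in,\qquad \mu_in_i=v_i,\qquad \underline v\le\mu_i\le Z. \tag{6}$$
In particular, $x$ is a blocking point. Let $\mathcal E$ be the compact set of all $(x,z)$ with $x\in[a,L]^N$ that satisfy (6) for some $v\in[\underline v,\bar v]^N$.

**Lemma 2.** The $\omega$-limit set $\Omega$ of a trapped solution consists of equilibria.

**Proof:** By (4), each $|z^i-z^k|$ is constant on the compact invariant set $\Omega$. Along any complete orbit in $\Omega$, all $y^i$ therefore equal $u$, and all $z^i$ are constant. Then $\dot h\ge-\lambda h$, and boundedness as $t\to-\infty$ gives $h\ge0$.

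Suppose first that some $|z^i-z^k|$ is positive on $\Omega$. Two different points then have the same projection. So the constraint is tight, and $n$ is parallel to the constant vector $z^i-z^k$. Thus $n$ is constant along the orbit and $\dot h=-\lambda h$, which forces $h\equiv0$. Now $u=\Pi z^i$ is constant, and boundedness gives $u=0$.

Otherwise $z^i=v$ on $\Omega$ for all $i$. Put $V=v\cdot x$. Since $0$ is feasible on $\Omega$, we have $\dot V=v\cdot P_xv\ge|u|^2$ there. Points of $\Omega$ with $u=0$ are critical points of $V$ on $\{h=0\}$, so by (F1) they give finitely many values of $V$.

For any other value $c$, $\dot V>0$ on $\Omega\cap\{V=c\}$. At large times the solution can therefore cross the level $c$ only upward. Hence $V(x(t))$ converges, $V$ is constant on $\Omega$, and $u=0$ on $\Omega$. ▽

The equilibria (6) form a continuum, because the agents need not agree on the multiplier $\mu_i$. We must rule out endless drift along it.

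**Lemma 3.** For all sufficiently small $\tau$, every trapped solution converges to a single equilibrium.

**Proof:** By Lemma 2, the solution approaches $\mathcal E$ and $u\to0$. All estimates below are for large $t$, when (5) holds for every agent.

*Step 1: a slowly varying direction.* Define the disagreement $e\ge0$ by
$$e^2=\sum_{i,k}|\Pi(z^i-z^k)|^2=\sum_{i,k}|y^i-y^k|^2 .$$
Then $|u-y^1|\le e$, so $|n\cdot u-\lambda s|\le e$.

Let $c<\min_i\mu_i$ be the unique number for which
$$\nu_i=v_i/m_i,\qquad m_i=\mu_i-c,$$
defines a unit vector $\nu$. By the implicit function theorem, $\nu$ is smooth in $(\mu,v)$. It does not change if the same number is added to all $\mu_i$. On $\mathcal E$ we have $c=0$ and $\nu=n$.

Put $q=\nu-n$. Then $u_i=m_iq_i-cn_i$ and $n\cdot q=-|q|^2/2$. Since $m_i\ge v_i$ and $\mu_i>0$,
$$q\cdot u=\sum_i\frac{m_i+\mu_i}{2}\,q_i^2\ \ge\ \frac{\underline v}{2}|q|^2 . \tag{7}$$
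Also $|\Pi u|\le C|q|$, and so
$$|u|\le C(|q|+|s|+e). \tag{8}$$

For $d=z^i-z^k$ we have $\tau\dot d=-\Pi d$ and $\mu_i-\mu_k=n\cdot d$. Therefore $\dot\mu_i-\dot\mu_k=\dot n\cdot\Pi d$. With $|\dot n|\le C|u|$, this gives
$$|\dot\nu|\le C|u|e,\qquad \frac{d}{dt}e^2\le-\frac{2e^2}{\tau}+C|u|e. \tag{9}$$

*Step 2: a Lyapunov function.* Let
$$W=-\nu\cdot x-s+Ks^2+e^2,\qquad G=\big(|q|^2+s^2+e^2/\tau\big)^{1/2} .$$
Since $\nabla s=-n+O(|s|)$ and $u\to0$, we have $\frac{d}{dt}s^2\le-\lambda s^2+2|s|e$. By (7)–(9) and Young's inequality,
$$\begin{aligned}\dot W&\le-q\cdot u+C(|s|+e)|u|-K\lambda s^2+2K|s|e-\frac{2e^2}{\tau}\\ &\le-\frac{\underline v}{4}|q|^2-\Big(\frac{K\lambda}{2}-C\Big)s^2-\Big(\frac2\tau-C-\frac{2K}{\lambda}\Big)e^2 .\end{aligned}$$
Choose $K$ large, and then $\tau\le1$ small. We obtain $\dot W\le-\gamma G^2$ with $\gamma=\min\{\underline v/4,1\}$. As $W$ is bounded, $R(t)=\int_t^\infty G^2\,dt'$ is finite.

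*Step 3: finite length.* By (8) and (9), $|u|\le CG$ and $|\dot\nu|\le C\sqrt\tau\,G^2$. So $\nu$ has a limit $\nu^*$, with $|\nu-\nu^*|\le C\sqrt\tau R$.

Put $F(x)=\nu^*\cdot x+s(x)$. Lemma 2 gives $G\to0$, so $F(x(t))\to F^*:=-W(\infty)$. Moreover,
$$\gamma R\le W-W(\infty)\le|F-F^*|+C\sqrt\tau R+CG^2 .$$
Our last restriction on $\tau$ is $C\sqrt\tau\le\gamma/2$. It gives $R\le C(|F-F^*|+G^2)$.

The function $F$ is semialgebraic. On $\Omega$ we have $F=F^*$ and $\nabla F=0$. Along the solution,
$$|\nabla F|\le|\nu^*-n|+C|s|\le C(G+R).$$
Apply (F2) on a finite cover of $\Omega$. We get $R\le C'(G^p+R^p)$, where $C'$ and $p\in(1,2]$ may depend on the solution. Since $R\to0$, eventually $R\le2C'G^p$. As long as $R>0$,
$$-\frac{d}{dt}R^{1-1/p}=\Big(1-\frac1p\Big)\frac{G^2}{R^{1/p}}\ \ge\ c'G$$
for some $c'>0$. If $R$ reaches zero, then $G$ vanishes afterwards. In both cases $\int G<\infty$, so $x$ converges. Finally, $\mu_i=(v_i-u_i)/n_i$ and $z^i=y^i+\mu_in$ converge. ▽

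### C. Instability of the equilibria

**Lemma 4.** For all sufficiently small $\tau$, the linearization of (2) at every point of $\mathcal E$ has an eigenvalue with positive real part. The same is true at every Centralized equilibrium.

**Proof:** Put $H=\nabla^2h/|\nabla h|$ and $M=\mathrm{diag}(\mu_i)$. Let $H_T$ and $M_T$ be the restrictions of $\Pi H\Pi$ and $\Pi M\Pi$ to $n^\perp$. By (B3) and compactness, the largest eigenvalue of $H_T$ is at least some $\kappa>0$ on $\mathcal E$.

Perturb $x$ by $\xi$ and $z^i$ by $\zeta^i$. Then $\delta n=-\Pi H\xi$ and $\delta s=-n\cdot\xi$, so (5) gives
$$\delta y^i=\Pi\zeta^i+\mu_i\Pi H\xi-\lambda nn^T\xi. \tag{10}$$
For the Centralized policy, $\zeta^i=0$ and $\mu_i=|v|$. The linearization is block triangular with diagonal blocks $|v|H_T$ and $-\lambda$, so it has a positive eigenvalue.

For PCCA, we seek an eigenvalue $\sigma$ with $\operatorname{Re}\sigma>0$. The equations $\tau\sigma\zeta^i=\sigma\xi-\delta y^i$ and (10) determine $\zeta^i$ from $\xi$, and give
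$$\delta y^i=\frac{\sigma}{1+\tau\sigma}\big(\Pi\xi+\tau\mu_i\Pi H\xi\big)-\lambda nn^T\xi .$$
The remaining equations are $\sigma\xi_i=\delta y^i_i$, which also ensure $\zeta^i_i=0$. After multiplication by $(1+\tau\sigma)/(\tau\sigma)$, they read
$$(\sigma\Pi+\vartheta\,nn^T)\xi=M\Pi H\xi,\qquad \vartheta=\sigma+\lambda+\frac1\tau+\frac{\lambda}{\tau\sigma}. \tag{11}$$
Here $\operatorname{Re}\vartheta\ge1/\tau$. Divide the $n$-component of (11) by $\vartheta$. The determinant of the resulting system is holomorphic for $\operatorname{Re}\sigma>0$, and on bounded sets it equals
$$\det(\sigma I-A)+O(\tau),\qquad A=M_TH_T .$$

Since $M_T\succeq\underline vI$, the matrix $A$ is similar to the symmetric matrix $M_T^{1/2}H_TM_T^{1/2}$. Its largest eigenvalue $\sigma_0$ satisfies $\underline v\kappa\le\sigma_0\le C$. As $A$ has only $N-1$ eigenvalues, some circle centered at $\sigma_0$, of radius less than $\sigma_0/2$, stays at distance at least $\sigma_0/(4N)$ from all of them. On this circle,
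$$|\det(\sigma I-A)|\ge\big(\underline v\kappa/(4N)\big)^{N-1}.$$
By Rouché's theorem, (11) has a nonzero solution for some $\sigma$ inside the circle when $\tau$ is small. The threshold on $\tau$ is uniform over $\mathcal E$. ▽

**Remark 1.** The matrix $A$ explains why PCCA behaves like the Centralized policy. Disagreement between the agents only replaces the scalar $|v|$ by the positive definite matrix $M_T$, which cannot change the signs of the eigenvalues. For $N=2$ and $h=|x|^2-r^2$ we get $A=(\mu_1n_2^2+\mu_2n_1^2)/r$, the unstable eigenvalue found in [1].

### D. Proof of Theorem 1

Take $\tau^*$ small enough for Lemmas 1, 3, and 4 and for every team $J$. Item 1 was proved above. Item 2 follows from Lemma 3 and (6).

For item 3, fix $v$ and $\tau$. For each $J$, cover the equilibria in $\mathcal E$ by countably many of the neighborhoods given by (F3). Consider a solution that stays in $X$ and is not live. By Lemma 3, its $J$-part eventually remains in one of these neighborhoods. At some integer time, that part therefore lies in one of countably many null sets.

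By Fubini's theorem, the corresponding sets of full states are null. Their preimages under the flow are also null, because the backward flow is locally Lipschitz. A countable union proves item 3.

Centralized solutions satisfy $\dot h\ge-\lambda h$ and are solutions of (2), so Lemma 3 applies to them. The covering argument then applies in $\mathbb R^N$. ▽

## V. Creating unstable equilibria

### A. General path geometry

Let $U\subset\mathbb R^N$ be the set of collision-free positions. We assume only that $U$ is open and that conflicts end at some coordinate $b$:
$$x\in U\iff x\wedge b\in U. \tag{12}$$
Paths may curve, share stretches, and cross many times, and the agents may have any shapes.

Call $x$ *clearable* if a continuous curve in $U$, nondecreasing in every coordinate, joins $x$ to $[b,\infty)^N$. These are the positions from which a scheduler with full control could get everyone through without reversing.

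**Theorem 2.** Let $U$ be open and satisfy (12), and let $\mathcal K$ be a compact set of clearable positions. There is a saddle barrier $h$, depending only on $U$ and $\mathcal K$, with
$$\mathcal K\subset\{h>0\}\subset\{h\ge-\tfrac14\}\subset U .$$
Given $\lambda,\underline v,\bar v$, there is $\tau^*>0$ such that, for all $\tau\in(0,\tau^*)$ and $v\in[\underline v,\bar v]^N$, PCCA with this barrier is collision-free from every initial state with $h(x(0))\ge0$ and $|w_{ij}(0)|\le\bar v$. It is live from almost every such state. The same holds for the Centralized policy.

The gridlock in Section III comes from intersecting safe sets. We instead take a smoothed union of sets, each of which leads forward into the next. Its seams curve in the direction required by (B3).

**Lemma 5.** Let $g_1,\dots,g_m$ be $C^2$ functions and let $Q$ be compact. Suppose that $\nabla g_\alpha(x)$ has a positive entry whenever $x\in Q$ and $g_\alpha(x)=\max_\beta g_\beta(x)=1$. Put $\Phi_k=\sum_\alpha(g_\alpha)_+^k$.

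Then, for all large $k$, at every $x\in Q$ with $\frac12\le\Phi_k\le1$ and $0\ne\nabla\Phi_k\le0$, some $\xi\perp\nabla\Phi_k$ satisfies $\xi^T\nabla^2\Phi_k\,\xi>0$.

**Proof:** Suppose the claim fails at points $x^k$ for arbitrarily large $k$. Put $n^k=-\nabla\Phi_k/|\nabla\Phi_k|\ge0$. Along a subsequence, $x^k\to x$, $n^k\to n$, and $(g_\alpha(x^k))_+^k\to\pi_\alpha$, with $\sum\pi_\alpha\ge\frac12$. The powers $k-1$ and $k-2$ have the same limits. If $\pi_\alpha>0$, then $g_\alpha(x)=\max_\beta g_\beta(x)=1$.

We have
$$\nabla^2\Phi_k=k(k-1)\sum_\alpha(g_\alpha)_+^{k-2}\,\nabla g_\alpha\nabla g_\alpha^T+k\sum_\alpha(g_\alpha)_+^{k-1}\,\nabla^2g_\alpha .$$
By assumption, its trace on $(n^k)^\perp$ is nonpositive. Dividing by $k^2$ and passing to the limit gives
$$\sum_\alpha\pi_\alpha\,|(I-nn^T)\nabla g_\alpha(x)|^2\le0 .$$
So $\nabla g_\alpha(x)=t_\alpha n$ whenever $\pi_\alpha>0$. This gradient has a positive entry and $n\ge0$, so $t_\alpha>0$. Then $n^k\cdot\nabla\Phi_k/k\to\sum\pi_\alpha t_\alpha>0$. This contradicts $n^k\cdot\nabla\Phi_k<0$. ▽

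**Proof of Theorem 2:** *Step 1: a chain of sets for one position.* Fix $x^0\in\mathcal K$. By (12), clipping its clearing curve at $b$ gives a nondecreasing curve in $U$ from $x^0\wedge b$ to $b\mathbf 1$. Choose $\epsilon\in(0,1]$ so that the $\epsilon$-neighborhood of this curve in the maximum norm lies in $U$.

Let $\ell$ be the $\ell^1$-length of the curve. Take points $x^0\wedge b=c^0\le\dots\le c^m=b\mathbf 1$ on it, with $\ell^1$-spacing $\delta=\ell/m$. Put $\rho_\alpha=\epsilon^4/4+2\alpha\delta^4$, and take $m$ so large that $\rho_m\le\epsilon^4/2$. If $\ell=0$, take $m=\delta=0$. Define
$$d(t,c)=\begin{cases}|t-c|,&c<b,\\(b-t)_+,&c=b,\end{cases}\qquad D_\alpha(x)=\sum_id(x_i,c_i^\alpha)^4,\qquad g_\alpha=2-\frac{D_\alpha}{\rho_\alpha}.$$
The $g_\alpha$ are $C^3$ and semialgebraic, and $g_0(x^0)=2$.

If $g_\alpha(x)>0$, then $d(x_i,c_i^\alpha)<\epsilon$ for all $i$. Hence $x\wedge b$ is within $\epsilon$ of $c^\alpha$, so $x\in U$ and $x_i>c_i^\alpha-1$. Also, $(g_\alpha)_+$ does not depend on $x_i$ for $x_i\ge L:=b+1$. Indeed, it vanishes there if $c_i^\alpha<b$, and $d(x_i,c^\alpha_i)=0$ there otherwise.

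Now suppose that $g_\alpha(x)=1$ and $\nabla g_\alpha(x)\le0$. The second condition gives $x\ge c^\alpha$. Then $\alpha<m$, since $x\geq c^m$ would give $g_m(x)=2$. For every $i$,
$$d(x_i,c_i^{\alpha+1})\le\max\{d(x_i,c_i^\alpha),\ c_i^{\alpha+1}-c_i^\alpha\}.$$
Therefore $D_{\alpha+1}(x)\le\rho_\alpha+\delta^4<\rho_{\alpha+1}$, that is, $g_{\alpha+1}(x)>1$. So any finite collection of such chains satisfies the hypothesis of Lemma 5.

*Step 2: the union.* Finitely many of the open sets $\{g_0>1\}$ cover $\mathcal K$. Collect all the functions in their chains, and take $a$ smaller than every $c_i^\alpha-1$. Choose $k\ge4$ from Lemma 5 with $Q=[a,L]^N$. By (F1), $\Phi_k$ has a regular value $\theta\in[\frac12,1]$. Set
$$h=\Phi_k-\theta .$$
Conditions (B1) and (B2) hold by construction. Lemma 5, applied at $x\wedge L$, gives (B3). Moreover, $h>0$ on $\mathcal K$, and $\{h\ge-\frac14\}\subset U\cap(a,\infty)^N$.

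Apply Theorem 1 with $\eta=\frac14$. By item 1 and the last inclusion, the solution never reaches the boundary of $X$ and stays in $U$. Items 2 and 3 give liveness. ▽

**Remark 2.** Every point of a clearing curve is clearable. So $\mathcal K$ can be chosen to contain any finite family of forward schedules, with different passing orders. The construction is done offline, and its number of terms can be exponential in $N$.

### B. An explicit barrier for an intersection with queues

Let $N\ge2$ agents be queued in any number of approach lanes. We impose two requirements.

- For each pair $\{i,j\}$ in a given set $E$ of crossing pairs, the conditions $x_i\in[1,b_{ij}]$ and $x_j\in[1,b_{ji}]$ never hold together.
- If $j$ is directly behind $i$ in a lane, then $x_i-x_j>r$ whenever $x_j\le b$.

Here $b\ge b_{ij}\ge1$, and the unit of length is chosen so that $r\ge1$.

Put $\varepsilon=1/(2N^2)$ and $\beta(t)=10t^3-15t^4+6t^5$. Define a ramp $\omega$ by $\omega(0)=0$ and
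$$\omega'(t)=\begin{cases}2\beta(t/\varepsilon),&0\le t\le\varepsilon,\\ 2\beta\big((1-t)/(1-\varepsilon)\big),&\varepsilon\le t\le1,\\0,&\text{otherwise.}\end{cases}$$
The ramp is $C^3$ and rises from $0$ to $1$, with $0<\omega'\le2$ on $(0,1)$. Since $\omega(\varepsilon)=\varepsilon$, we have $\omega''\le0$ wherever $\omega\ge\varepsilon$. Define
$$\omega_{ij}(t)=\omega(t)\,\omega(b_{ij}+1-t),\qquad \phi(t)=t-\int_b^t\omega(t'-b)\,dt',\qquad \psi(t)=\frac{(r+\varepsilon-t)_+^4}{\varepsilon^4}.$$
The function $\phi$ is nondecreasing, equals $t$ for $t\le b$, and is constant for $t\ge b+1$. The barrier is
$$h=\frac12-S,\qquad S=\sum_{\{i,j\}\in E}\omega_{ij}(x_i)\,\omega_{ji}(x_j)+\sum_{j\text{ directly behind }i}\psi\big(x_i-\phi(x_j)\big). \tag{13}$$
It assigns no priorities between lanes. It is positive whenever all agents have $x_i\le0$ and all gaps are at least $r+\varepsilon$.

**Theorem 3.** The function (13) is a saddle barrier. Given $a_0\le0$ and $\lambda,\underline v,\bar v$, there is $\tau^*>0$ such that, for all $\tau\in(0,\tau^*)$ and $v\in[\underline v,\bar v]^N$, PCCA meets both requirements from every initial state with $x(0)\ge a_0\mathbf 1$, $h(x(0))\ge0$, and $|w_{ij}(0)|\le\bar v$. It is live from almost every such state. The same holds for the Centralized policy.

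**Proof:** The function $h$ is $C^3$ and semialgebraic, and (B1) holds with $L=b+r+2$. If $S<1$, every term of $S$ is less than one, so both requirements hold.

Say that $j$ is *linked* to the agent $i$ directly ahead if their $\psi$-term is positive. In that case put $f_j=-\psi'(x_i-\phi(x_j))>0$, and otherwise put $f_j=0$. A *platoon* is a maximal run of linked agents, possibly a single agent. Let $p_i$ be the derivative of the first sum in (13) with respect to $x_i$. Let $i^+$ be the agent behind $i$, with $f_{i^+}=0$ if there is none. Then
$$\partial_iS=p_i+\phi'(x_i)f_i-f_{i^+}. \tag{14}$$
Note that $p_i=0$ for $x_i\le0$, and that $p_i>0$ only if $0<x_i<1$.

*Platoons.* Consider a point with $S=\frac12$ and $\nabla S\ge0$, and a platoon with at least two members. Its head $i$ has $p_i\ge f_{i^+}>0$, so $0<x_i<1$. Since $S<1$ and $r\ge1$, the other members have negative positions. For them, (14) reads $\partial_jS=f_j-f_{j^+}\ge0$. Hence every $f_j$ in the platoon is at most $p_i\le2N$, and the last member has $\partial_jS=f_j>0$.

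*Condition (B2).* Suppose that $S=\frac12$ and $\nabla S=0$. By the previous paragraph there are no links, so some product in (13) lies in $(0,1)$. One of its factors, say $\omega_{ij}(x_i)$, lies in $(0,1)$ and so has nonzero derivative. The derivatives $\omega_{ik}'(x_i)$ are either all nonnegative or all nonpositive. Thus $\partial_iS=p_i\ne0$, a contradiction.

*Condition (B3).* At a blocking point, (14) gives $p_i>0$ for every head with $x_i<L$. So each agent has either left, is a head with $0<x_i<1$, or is a linked agent with $x_i<0$.

Each $\psi$-term is less than one, so it is at most $f_j\varepsilon/4\le N\varepsilon/2$. The second sum in (13) is therefore at most $\frac14$, and the first is at least $\frac14$. As the first sum has fewer than $N^2/2$ terms, some pair $\{i,j\}\in E$ has a product larger than $\varepsilon$. Both agents are then heads on the ramp, with $\omega''(x_i)\le0$ and $\omega''(x_j)\le0$.

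Let $\xi$ equal $1/p_i$ on the platoon of $i$, equal $-1/p_j$ on the platoon of $j$, and vanish elsewhere. Summing (14) over the two platoons gives $\nabla S\cdot\xi=1-1=0$. Along $\xi$, the linked $\psi$-terms are locally constant, and the unlinked ones have $\psi'=\psi''=0$. Products involving an agent with a negative position vanish locally. Therefore
$$\xi^T\nabla^2S\,\xi\le-\frac{2\,\omega'(x_i)\,\omega'(x_j)}{p_ip_j}<0,$$
which is (B3).

*Lower bound on positions.* Suppose $x_i\le0$ and agent $i$ is not linked to an agent ahead. Then $\partial_iS\le0$, so (3) gives $u_i\ge v_i>0$. By induction along each lane, the $k$-th agent stays at or above $a_0-(k-1)(r+1)$. Theorem 1 now applies with $a=a_0-N(r+1)$ and $\eta=\frac14$. ▽

### C. Summary of the equilibrium analysis

The barrier alone does not give liveness. In the Decentralized Reciprocal policy [4], extended to a shared barrier, agent $i$ enforces $\partial_ih\,u_i+\lambda h/N\ge0$ on its own. Near a point that blocks all $N$ agents, this gives $\dot h=-\lambda h$ and $|u|\le Ch$. The total remaining travel is then of the order of the initial value of $h$, whatever the curvature. Table I collects the results.

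**Table I.** Gridlock properties, under the assumptions stated above.

| Barriers | Policy | Initial states that gridlock |
|---|---|---|
| Pairwise, three-corridor example | Centralized, PCCA | contain an open set |
| Single, with a point blocking all agents | Decentralized Reciprocal | contain an open set |
| Theorem 2 or 3 | Centralized | measure zero in $\mathbb R^N$ |
| Theorem 2 or 3 | PCCA with a fast filter | measure zero in $\mathbb R^{N^2}$ |

The exceptional set cannot be removed in general. With a symmetric barrier, equal speeds, and a symmetric initial state, uniqueness keeps all positions equal, so agents with a common conflict zone cannot pass.

## VI. Conclusions

With pairwise barriers, the instability found in [1] can disappear when a third agent arrives. On fixed paths it can be restored for any number of agents by replacing those constraints with one saddle barrier. The QP cost and the predictor-corrector loop stay unchanged, and the desired speeds stay private. Such a barrier exists for every compact set of clearable positions, and it has a closed form for an intersection with queues.

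The results assume constant desired speeds, unconstrained velocities, and observation of all agents. They give no bound on the clearing time. For PCCA, "almost every" refers to positions and estimates jointly, so no liveness claim is made for one prescribed initialization such as $w(0)=0$. Input limits, and in particular a ban on reversing, are not covered.
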